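# MAXIMAL SETS OF INACCURATE SECANT CONDITIONS FOR LEAST-CHANGE SPARSE UPDATES WITH INEXACT STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Walker proved that the sparse Broyden method remains locally q-linearly convergent when its secant condition is taken from a box about an accurate one. We replace the box by a circumscribed ellipsoid, admit inexact steps, and treat every least-change secant update in a fixed inner-product norm. Our main result is a converse for the sparse and the sparse symmetric Frobenius-norm updates with at least two free entries in each row (and a free diagonal in the symmetric case). A scale-invariant rule that admits the appropriate box is either confined to one family of weighted ellipsoids, or it admits divergent iterations on every nonsingular linear system, from arbitrarily good starting data and for any positive relative tolerance in the steps. We also prove local convergence of the Barrera–Dennis update under relative noise $\varepsilon_F\le 1/4$, with an r-factor of at most $\varepsilon_F/(1-2\varepsilon_F)$.

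**Key words.** quasi-Newton methods, least-change secant updates, bounded deterioration, inexact steps, Schubert's method, sparse symmetric updates

## 1. Introduction

A secant update does not need exact data. Dennis and Walker (1985, Thm. 2.2) showed this for the sparse update of Schubert (1970) and Broyden (1971): local q-linear convergence survives if each component of the secant vector is at least as near its accurate value as the old matrix's prediction is. The vectors with this property form a box. Their analysis leaves out other updates, errors in the steps, and the update which Barrera and Dennis (1979) had proposed for noisy functions. Nor does it say how far the box can be enlarged. Our purpose is to cover the omitted cases and to find the largest enlargements.

We consider the following.

*Problem.* For $F:\Omega\subseteq\mathbf R^n\to\mathbf R^n$, approximate a point $x_*$ at which $F(x_*)=0$.

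The methods of interest take steps $s_k=x_{k+1}-x_k$ with

$$|B_ks_k+F(x_k)|\le\eta\,|F(x_k)|, \tag{1.1}$$

where $|\cdot|$ is the Euclidean norm or the operator norm it induces. This is the residual test of Dembo, Eisenstat and Steihaug (1982). It accommodates relative noise in $F(x_k)$ as well as truncated linear solves, and $\eta=0$ gives exact steps. The matrix $B_k$ is the sum of a computed part, given by a function $C:\Omega\to\mathbf R^{n\times n}$, and a part $A_k$ kept in an affine subspace $\mathbf A$ by least-change secant updates (Dennis and Schnabel (1979)). The vector $y_k$ in the requirement $A_{k+1}s_k=y_k$ will be called the *secant condition*.

*The standing hypothesis.* The set $\Omega$ is an open convex neighborhood of a zero $x_*$ of $F$. The derivative $J=F'(x_*)$ exists and is nonsingular, and $C$ is continuous at $x_*$.

We fix $p\in(0,1]$. For rates of convergence we add the smoothness assumed by Dennis and Walker.

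*The Hölder hypothesis.* The function $F$ is differentiable in $\Omega$, and $|F'(x)-J|+|C(x)-C(x_*)|\le\gamma|x-x_*|^p$ there.

Local convergence proofs for these methods rest on the bounded deterioration principle of Broyden, Dennis and Moré (1973), developed for least-change updates by Dennis and Walker (1981) and Martínez (1990). Apart from the box theorem, the work nearest to ours is that of Steihaug (1983), (1984). He proved local superlinear convergence for sparse symmetric updates computed by truncated projections or conjugate gradients, which leave a residual in the secant equation. The energy norm reduced by conjugate gradients is the one that defines our unweighted ellipsoid for that update. More recent work on noise, such as Xie, Byrd and Nocedal (2020), Irwin and Haber (2020), and Berglund, Zhang and Johansson (2024), concerns minimization, where one lengthens the differencing interval or penalizes the secant equation. All of these results give sufficient conditions for convergence. We know of no earlier characterization of the inaccuracy that a secant condition may have.

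In § 2 we extend the box theorem to ellipsoids, to inexact steps, and to all least-change updates in a fixed inner-product norm. Updates such as DFP and BFGS, whose norms vary with $k$, are not covered. The argument there is a short application of bounded deterioration.

The principal result is the converse in § 3. It concerns sparse patterns, and symmetric patterns with a free diagonal, that have at least two free entries per row. Among scale-invariant rules containing the box, those which preserve local convergence under (1.1) are exactly those lying in a weighted ellipsoid. For these rules, then, bounded deterioration in a weighted Frobenius norm is necessary as well as sufficient. The converse uses either $\eta>0$, however small, or exact steps with an $F$ that is only continuously differentiable. We do not settle it for exact steps under the Hölder hypothesis.

Speed of convergence is treated in § 4 and noisy functions in § 5. A fact about products of reflections is proved in the appendix.

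## 2. Ellipsoids of secant conditions and local linear convergence

Let $\|\cdot\|$ be an inner-product norm on $\mathbf R^{n\times n}$, let $\mathbf S$ be the subspace parallel to $\mathbf A$, and let $P_{\mathbf A}$, $P_{\mathbf S}$ be the orthogonal projections. Put

$$A_*=P_{\mathbf A}[J-C(x_*)],\qquad B_*=A_*+C(x_*),\qquad e_k=x_k-x_*,\qquad E_k=A_k-A_*.$$

We write $\mathbf 1_i$ for the $i$th unit vector and $\mathbf 1$ for a vector of ones.

Let $s\ne0$. The least-change secant update $A_+$ of $A\in\mathbf A$ is the matrix nearest to $A$ among the members of $\mathbf A$ nearest to $\mathbf Q(y,s)=\{M:Ms=y\}$. The distance from $G$ to $\mathbf Q(y,s)$ is an inner-product norm of $y-Gs$. Give $\mathbf R^n$ this inner product, and let $K_s$ be the Moore–Penrose inverse of $L_s:\mathbf S\to\mathbf R^n$, $L_sE=Es$. Then

$$A_+=A+K_s(y-As). \tag{2.1}$$

The operator $\Pi_s=K_sL_s$ projects $\mathbf S$ orthogonally onto $\mathbf W_s=\operatorname{range}K_s=(\ker L_s)^\perp$, and $Q_s=L_sK_s$ projects $\mathbf R^n$ onto $\mathbf Ss=\operatorname{range}L_s$. Also $K_sQ_s=K_s$, and $K_{as}=a^{-1}K_s$ for $a\neq0$.

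A choice rule $\chi$ assigns a nonempty set of secant conditions to each pair of distinct points of $\Omega$.

DEFINITION 2.1. The rule $\chi$ is *accurate* if, for some $\alpha\ge0$,

$$\|K_s(y-A_*s)\|\le\alpha\max\{|x-x_*|,|x_+-x_*|\}^p\qquad\text{whenever } y\in\chi(x,x_+),\ s=x_+-x.$$

This agrees with Dennis and Walker (1985, Def. 2.1). Indeed, a member $G$ of $\mathbf A$ nearest to $\mathbf Q(y,s)$ satisfies $K_s(y-Gs)=0$, so that $K_s(y-A_*s)=\Pi_s(G-A_*)$.

DEFINITION 2.2. An inner-product norm $\|\cdot\|_w$ on $\mathbf S$ is *compatible* if every $\Pi_s$ is an orthogonal projection in it.

The norm $\|\cdot\|$ is always compatible, and there may be others. Suppose that $\|\cdot\|$ is the Frobenius norm and that the rows are partitioned into *blocks* $I_1,\dots,I_m$ with $\mathbf S=\mathbf S_1\oplus\dots\oplus\mathbf S_m$, where members of $\mathbf S_j$ vanish outside the rows $I_j$. Then $L_s$, $K_s$ and $\Pi_s$ act block by block. Writing $E^{(j)}$ for the component of $E$ in $\mathbf S_j$, we see that

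$$\|E\|_w^2=\sum_{j=1}^m w_j\|E^{(j)}\|^2,\qquad w_1,\dots,w_m>0, \tag{2.2}$$

defines a compatible norm.

The iteration starts from $x_0$, $A_0\in\mathbf A$ and $B_0=A_0+C(x_0)$. It stops if $x_k=x_*$, and otherwise proceeds by

$$\begin{gathered}
x_{k+1}=x_k+s_k\ \text{ with (1.1)},\qquad y_k^\chi\in\chi(x_k,x_{k+1}),\\
A_{k+1}=A_k+K_{s_k}(y_k-A_ks_k),\qquad B_{k+1}\in\{A_{k+1}+C(x_{k+1}),\,A_{k+1}+C(x_k)\}.
\end{gathered}\tag{2.3}$$

The vector $y_k^\chi$ need not be observable. We ask only that

$$\|K_{s_k}(y_k-y_k^\chi)\|_w\le\|K_{s_k}(A_ks_k-y_k^\chi)\|_w . \tag{2.4}$$

For the sparse Broyden update each row is a block, and

$$\|K_sd\|_w^2=\sum_{i:\,P_is\ne0}\frac{w_id_i^2}{|P_is|^2},$$

where $P_i$ sets to zero the entries outside the pattern of row $i$. Thus (2.4) describes a possibly degenerate ellipsoid centered at $y_k^\chi$, whose boundary passes through all the vertices of the Dennis–Walker box.

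THEOREM 2.3. *Let the standing hypothesis hold, let $\chi$ be accurate, and let $\|\cdot\|_w$ be compatible. Suppose that $B_*$ is invertible and that, for some $\eta\ge0$ and some norm $|\cdot|_*$ on $\mathbf R^n$,*

$$r_*:=\max\bigl\{|(I-B_*^{-1}J)e+B_*^{-1}\rho|_*:\ |e|_*=1,\ |\rho|\le\eta|Je|\bigr\}<1 .$$

*For each $r\in(r_*,1)$ there are $\varepsilon_r,\delta_r>0$ with the following property. If $|e_0|<\varepsilon_r$ and $|E_0|<\delta_r$, then every iteration (2.3) subject to (2.4) stays in $\Omega$ and satisfies $|e_{k+1}|_*\le r|e_k|_*$ for all $k$. The matrices $B_k$ are invertible, and they and their inverses are uniformly bounded.*

Theorem 2.2 of Dennis and Walker (1985) is the case of the sparse update with $\eta=0$, $|\cdot|_*=|\cdot|$, and $y_k$ in the box. If $B_*=J$, the norm $|e|_*=|Je|$ gives $r_*=\eta$, so that any $\eta<1$ is permitted.

*Proof.* Write $e=x-x_*$ and $F(x)=Je+h$, where $h=o(|e|)$. A residual $\rho=Bs+F(x)$ with $|\rho|\le\eta|F(x)|$ can be split as $\rho'+\rho''$, with $|\rho'|\le\eta|Je|$ and $|\rho''|\le\eta|h|$. For invertible $B$,

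$$e+s=(I-B^{-1}J)e+B^{-1}\rho'+B^{-1}(\rho''-h).$$

Consequently there are $\varepsilon,\delta>0$ such that the ball $|x-x_*|_*\le\varepsilon$ lies in $\Omega$ and the following holds. If $x,x'$ are in this ball and $\|A-A_*\|_w\le2\delta$, then $B=A+C(x')$ is invertible, $|B|\le 2|B_*|$, $|B^{-1}|\le2|B_*^{-1}|$, and every step allowed by (1.1) has $|e+s|_*\le r|e|_*$. In particular $s\neq0$ if $e\ne0$.

Suppose that the first $k$ steps have contracted by the factor $r$. By Lemma 2.4 below and the accuracy of $\chi$, there is a constant $\alpha'$, depending only on $\alpha$, $p$ and the norms, for which

$$\|E_k\|_w\le\|E_0\|_w+2\alpha'\sum_{l<k}|e_l|_*^p\le\|E_0\|_w+\frac{2\alpha'|e_0|_*^p}{1-r^p}.$$

Choose $\varepsilon_r,\delta_r$ so that $|e_0|_*\le\varepsilon$ and each term on the right is at most $\delta$. Then the next step also contracts, and induction completes the proof. ∎

LEMMA 2.4. *Let $A_+$ be given by (2.1), let $y^\chi\in\mathbf R^n$, and put $E=A-A_*$, $E_+=A_+-A_*$,*

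$$g=K_s(y^\chi-A_*s),\qquad z=K_s(As-y^\chi),\qquad z'=K_s(y-y^\chi).$$

*Then $A_+-A=z'-z$, $\Pi_sE=z+g$, and in any compatible norm*

$$\|E_+-g\|_w^2=\|E-g\|_w^2-\|z\|_w^2+\|z'\|_w^2. \tag{2.5}$$

*In particular, $\|z'\|_w\le\|z\|_w$ implies $\|E_+\|_w\le\|E\|_w+2\|g\|_w$.*

*Proof.* The first two identities follow from the definitions. They give $E-g=(I-\Pi_s)E+z$ and $E_+-g=(I-\Pi_s)E+z'$. Both sums are orthogonal, because $z,z'\in\mathbf W_s$. This proves (2.5), and the triangle inequality gives the last assertion. ∎

## 3. Necessity of the ellipsoids

In this section $\|\cdot\|$ is the Frobenius norm. We are given sets $Z_1,\dots,Z_n\subseteq\{1,\dots,n\}$, **each with at least two elements**, and $\mathbf S$ is of one of two kinds.

(S) $\mathbf S$ consists of all matrices with $E_{il}=0$ for $l\notin Z_i$. Each row is a block. This gives the sparse Broyden update and, for the full pattern, Broyden's update.

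(SS) The pattern is symmetric, $i\in Z_i$ for every $i$, and $\mathbf S$ consists of the symmetric matrices with this pattern. The blocks are the connected components of the graph of the pattern. This gives the sparse symmetric update (Toint (1977)) and, for the full pattern, the Powell symmetric Broyden (PSB) update.

We must first say what counts as an enlargement of the box. The box prescribes which errors $d'=y-y^\chi$ are allowed when the old matrix has the error $d=As-y^\chi$, and the prescription does not change when $x$ or $F$ is multiplied by a scalar. We keep these features. No convexity, continuity or linearity is required.

DEFINITION 3.1. A *tolerance rule* assigns a set $\Phi(s,d)\subseteq\mathbf R^n$ to each $s\ne0$ and $d\in\mathbf Ss$, in such a way that

(i) $\Phi(as,bd)=b\,\Phi(s,d)$ for all real $a,b\ne0$;

(ii) $Td\in\Phi(s,d)$ for every diagonal $T$ whose diagonal entries lie in $[-1,1]$ and are constant on each block.

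The vectors in (ii) form the *box*. The rule is *safe* if Theorem 2.3 remains true when (2.4) is replaced by

$$y_k-y_k^\chi\in\Phi\bigl(s_k,\,Q_{s_k}(A_ks_k-y_k^\chi)\bigr). \tag{3.1}$$

The projection $Q_{s_k}$ only removes components that the update ignores. In case (S), the box yields precisely the updates admitted by Dennis and Walker.

THEOREM 3.2. *Let $\mathbf S$ be of kind (S) or (SS), with at least two free entries in each row. A tolerance rule $\Phi$ is safe if and only if there are weights $w_1,\dots,w_m>0$ such that, in the norm (2.2),*

$$\|K_sd'\|_w\le\|K_sd\|_w\qquad\text{for all } s\ne0,\ d\in\mathbf Ss,\ d'\in\Phi(s,d). \tag{3.2}$$

*If there are no such weights, take any nonsingular $J$ and any $A_*\in\mathbf A$, and let*

$$F(x)=Jx,\qquad C(x)\equiv J-A_*,\qquad \chi(x,x_+)=\{A_*(x_+-x)\}. \tag{3.3}$$

*Then for every $\eta\in(0,1)$ and $\varepsilon>0$ there is an iteration (2.3), subject to (3.1), in which $|x_0|<\varepsilon$, $\|E_0\|<\varepsilon$, every $B_k$ is invertible, and $|x_k|\to\infty$.*

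When $A_*=J$, the rule $\chi$ in (3.3) is the ordinary difference of values of $F$.

A single violation of (3.2) may increase the matrix error very little, and only for a special direction $s$ and a special error $d$. To accumulate such gains, we must restore that special situation again and again without losing anything in between. The vertices of the box make this possible, since they act on $E$ as reflections. There is a further constraint: (1.1) lets us prescribe successive directions only while they nearly annihilate $E$, and this must remain so as $E$ becomes large.

Accordingly, fix $\kappa>0$. A *move* takes $E\in\mathbf S$ to

$$E_+=E+K_u(d'-Eu),\qquad\text{where } |u|=1,\quad |Eu|<\kappa,\quad d'\in\Phi(u,Eu).$$

Put $q(E)=(\|E^{(1)}\|^2,\dots,\|E^{(m)}\|^2)$; inequalities between such vectors are componentwise. The orthogonal decomposition in the proof of Lemma 2.4, applied to each block, gives

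$$q(E_+)=q(E)+q(K_ud')-q(K_uEu). \tag{3.4}$$

Let $\mathcal O$ be the open set of $E\in\mathbf S$ with $|Eu|<\kappa$ for some unit $u$, and let $\mathcal O_q=\{E\in\mathcal O:q(E)=q\}$.

Call $v$ *regular* if $P_iv\ne0$ for every $i$. The set $\mathcal R$ of regular vectors is the complement of finitely many subspaces of codimension at least two, so it is open, dense and path connected.

For $v\in\mathcal R$ the map $L_v$ is onto. This is clear in case (S). In case (SS), suppose that $L_v^*\lambda=0$, that is, $\lambda_iv_l+\lambda_lv_i=0$ for all $l\in Z_i$. If $\lambda_i\ne0$, then $l=i$ gives $v_i=0$, and the other equations give $P_iv=0$. Hence $\lambda=0$. It follows that $\Pi_v$ is analytic on $\mathcal R$, and that $\mathbf S_j\cap\ker L_v$ has the constant dimension $\dim\mathbf S_j-|I_j|\ge1$ there. For other $v\ne0$ the dimension is at least as large.

Let $R_j(v)$ act as $I-2\Pi_v$ on $\mathbf S_j$ and as the identity on the other blocks. If $|Ev|<\kappa|v|$, then $E\mapsto R_j(v)E$ is a move, by Definition 3.1(ii) with $T=-1$ on $I_j$ and $T=1$ elsewhere. It preserves $q(E)$ and $|Ev|$. The same reflection is therefore again a move, and undoes it.

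LEMMA 3.3. *Two matrices in the same connected component of $\mathcal O_q$ are joined by a finite chain of moves.*

*Proof.* Being joined by reflection moves is an equivalence relation on $\mathcal O_q$, so it suffices to show that its classes are open. Let $E\in\mathcal O_q$, and choose a regular $v_0$ with $|Ev_0|<\kappa|v_0|$. Let $l_j$ be the integers of Theorem A.1 in the appendix, and put $l=2\sum_jl_j$.

Reflections with direction $v_0$ preserve $|Ev_0|$. By continuity, $v_0$ has an open neighborhood $V\subseteq\mathcal R$ such that any succession of at most $l$ reflections with directions in $V$, applied to $E$, consists of moves.

By Theorem A.1, the map $\Psi_j(v_1,\dots,v_{l_j})=R_j(v_1)\cdots R_j(v_{l_j})$ is a submersion into the orthogonal group $O(\mathbf S_j)$ at some $\omega\in V^{l_j}$. The operators $\Psi_j(\omega)^{-1}\Psi_j(\omega')$, $\omega'\in V^{l_j}$, therefore cover a neighborhood of the identity in $O(\mathbf S_j)$. Each is a product of $2l_j$ reflections with directions in $V$. Applying one such product for each block, we reach every matrix sufficiently near $E$ that has the same block norms. ∎

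LEMMA 3.4. *Let $E\in\mathcal O_q$, $|u|=1$ and $z\in\mathbf W_u$, with $|zu|<\kappa$ and $q(z)\le q$. Then a finite chain of moves leads from $E$ to some $E'\in\mathcal O_q$ with $\Pi_uE'=z$.*

*Proof.* By Lemma 3.3 we need only find a path in $\mathcal O_q$. Let $v$ be a unit vector, let $\zeta\in\mathbf W_v$ satisfy $|\zeta v|<\kappa$ and $q(\zeta)\le q$, and let $N_j\in\mathbf S_j\cap\ker L_v$ have norm one. The path

$$X(t)=t\zeta+\sum_j\bigl(q_j-t^2\|\zeta^{(j)}\|^2\bigr)^{1/2}N_j,\qquad0\le t\le1, \tag{3.5}$$

lies in $\mathcal O_q$ and has $\Pi_vX(t)=t\zeta$. Every $X$ with $q(X)=q$ and $|Xv|<\kappa$ is the endpoint $X(1)$ of such a path, with $\zeta=\Pi_vX$. Every $X$ with $q(X)=q$ and $Xv=0$ is the initial point of one, for any admissible $\zeta$.

Choose a regular unit $v$ with $|Ev|<\kappa$, and follow (3.5) backward from $E$ to a matrix $\sum_j\sqrt{q_j}N_j$ that annihilates $v$. Next choose a regular unit $v'$ with $\|E\|\,|v'-u|<\kappa$, and join $v$ to $v'$ by a path $v(t)$ of regular unit vectors. The spaces $\mathbf S_j\cap\ker L_{v(t)}$ form a vector bundle over an interval, so $N_j$ extends to a continuous unit section $N_j(t)$. The path $\sum_j\sqrt{q_j}N_j(t)$ lies in $\mathcal O_q$ and ends at a matrix $X$ with $Xv'=0$. Hence $|Xu|<\kappa$.

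Now use (3.5) twice with the direction $u$: backward to a matrix that annihilates $u$, and then forward with $\zeta=z$. ∎

Lemma 3.4 reduces the problem to adding vectors to $q(E)$. The separation argument that follows is borrowed from the linear-inequality test for structural boundedness of Petri nets; see Murata (1989).

LEMMA 3.5. *Suppose that no positive weights satisfy (3.2). For any nonsingular $J$ and any $\kappa,\varepsilon,M>0$, there is a chain of moves $E_0,\dots,E_N$ such that $\|E_0\|<\varepsilon$, every $J+E_k$ is invertible, and $|J(J+E_N)^{-1}|>M$.*

*Proof.* Let

$$\mathcal D=\{q(K_ud')-q(K_ud):\ |u|=1,\ d\in\mathbf Su,\ d'\in\Phi(u,d)\}\subseteq\mathbf R^m .$$

This set contains $0$ and is closed under multiplication by positive scalars. The closure of its finite sums is thus a closed convex cone $\mathcal K$. If $\mathcal K$ missed the simplex $\{a\ge0:\sum a_j=1\}$, strict separation would give a vector $w$ with $w^Ta>0$ on the simplex and $w^T\Delta\le0$ on $\mathcal K$. Its entries would be positive weights satisfying (3.2). Hence $\mathcal K$ contains some $a\ge0$ with $a_j>0$ for some $j$.

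*The target.* The space $\mathbf S_j$ contains a matrix $H=\mathbf 1_i\mathbf 1_l^T$, with $l=i$ in case (SS). For $c=(J^{-1})_{li}$ and $1+tc\ne0$,

$$J(J+tH)^{-1}=I-\frac{t}{1+tc}HJ^{-1}.$$

The coefficient $t/(1+tc)$ is unbounded, whether or not $c=0$. Fix $t\ne0$ so that $E^\circ=tH$ satisfies $|J(J+E^\circ)^{-1}|>M$.

*Growth.* Take $E_0$ with $q(E_0)=4\delta\mathbf 1$, where $\delta>0$ is so small that $\|E_0\|<\min\{\varepsilon,\kappa\}$. Then $E_0\in\mathcal O$. Choose $\Delta_1,\dots,\Delta_L\in\mathcal D$ whose sum $\Delta$ differs from $(t^2/a_j)a$ by less than $\delta$ in each coordinate. Let $\Delta_h$ arise from $(u_h,d_h,d_h')$.

For a large integer $\nu$, we shall add $\Delta_1/\nu,\dots,\Delta_L/\nu$ to $q$ in turn, and repeat this round $\nu$ times. All the resulting partial sums are within $O(1/\nu)$ of the segment from $q(E_0)$ to $q(E_0)+\Delta$, on which every coordinate is at least $3\delta$. Take $\nu$ so large that all the partial sums are at least $2\delta\mathbf 1$, and that all the matrices

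$$z_h=\nu^{-1/2}K_{u_h}d_h,\qquad z_h'=\nu^{-1/2}K_{u_h}d_h'$$

have norm less than $\min\{\kappa,\sqrt\delta\}$.

To add $\Delta_h/\nu$, first use Lemma 3.4 to reach a matrix $E$ with the current block norms and with $\Pi_{u_h}E=z_h$. Since $d_h\in\mathbf Su_h$, we have $Eu_h=\nu^{-1/2}d_h$. The choice $d'=\nu^{-1/2}d_h'$ is then a move, and by (3.4) it adds $\Delta_h/\nu$. Its result lies in $\mathcal O$, because $E_+u_h=z_h'u_h$. The construction can thus be continued to the end, where $q_j\ge t^2$ and so $q\ge q(E^\circ)$.

*Adjustment.* Fix a regular unit $u$ and a block $h$. The space $\mathbf W_u\cap\mathbf S_h$ is nonzero. Let $z$ be any member of it with $\|z\|<\kappa$ and $\|z\|^2\le q_h$. Lemma 3.4, followed by the move with $d'=0$, lowers $q_h$ by $\|z\|^2$, leaves the other coordinates unchanged, and ends in $\mathcal O$. Finitely many such operations bring $q$ to $q(E^\circ)$.

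Since $E^\circ$ has rank one and $n\ge2$, it annihilates a unit vector $u^\circ$. By Lemma 3.4 with $z=0$, we can reach the sphere of radius $|t|$ in $\mathbf S_j\cap\ker L_{u^\circ}$. This sphere lies in $\mathcal O_{q(E^\circ)}$, and it is either connected or equal to $\{E^\circ,-E^\circ\}$. By Lemma 3.3 we can reach $E^\circ$ or $-E^\circ$.

Finally, by Definition 3.1(i), a chain of moves remains one when all its matrices are multiplied by $\theta$, where $0<|\theta|\le1$. Taking $\theta=-1$ if necessary, we may assume that the chain ends at $E^\circ$. Each $\det(J+\theta E_k)$ is a nonzero polynomial in $\theta$. A further multiplication by a suitable $\theta$ slightly below $1$ makes all these determinants nonzero and preserves the strict inequality at the endpoint. ∎

*Proof of Theorem 3.2.* If (3.2) holds, then (3.1) implies (2.4), and $\Phi$ is safe by Theorem 2.3.

Suppose that there are no such weights. The data (3.3) satisfy the hypotheses of Theorem 2.3 with $x_*=0$, $B_*=J$, $\alpha=0$ and $r_*=\eta$. It therefore suffices to construct the divergent iteration. Apply Lemma 3.5 with $\kappa=\eta/|J^{-1}|$ and $M=2/\eta$. Let $u_k,d_k'$ be the data of the $k$th move, and put $A_k=A_*+E_k$ and $B_k=J+E_k$.

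Choose any $x_N\ne0$, and define $x_k=x_{k+1}-\lambda_ku_k$ for $k=N-1,\dots,0$. The step $s_k=\lambda_ku_k$ has the residual

$$\rho_k=B_ks_k+Jx_k=\lambda_kE_ku_k+Jx_{k+1}.$$

As $\lambda_k\to\infty$ with $x_{k+1}$ fixed, $|\rho_k|/|Jx_k|$ tends to $|E_ku_k|/|Ju_k|<\eta$. We can thus choose the $\lambda_k$ successively so that

$$|\rho_k|\le\eta|Jx_k|,\qquad|x_{k+1}|\le\tfrac14|x_k|. \tag{3.6}$$

Multiplying all the $x_k$ and $\lambda_k$ by a small positive number preserves (3.6) and gives $|x_0|<\varepsilon$. The secant condition $y_k=A_*s_k+\lambda_kd_k'$ satisfies (3.1) and produces $A_{k+1}$.

For $k\ge N$ take $y_k=A_ks_k$, which the box allows, so that $B_k=B_N$. With $f_k=Jx_k$, a step with residual $\rho_k$ gives

$$f_{k+1}=(I-JB_N^{-1})f_k+JB_N^{-1}\rho_k .$$

Let $v$ be a unit vector with $|JB_N^{-1}v|>2/\eta$, and take $\rho_k=\pm\eta|f_k|v$. For at least one sign, $|f_{k+1}|\ge|JB_N^{-1}\rho_k|>2|f_k|$. Hence $|x_k|\to\infty$. ∎

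The residuals in this proof can be absorbed into $F$. Under the standing hypothesis, therefore, (3.2) is necessary even for exact steps.

PROPOSITION 3.6. *In the setting of Theorem 3.2, suppose that no positive weights satisfy (3.2), and let $J$, $C$ and $\chi$ be as in (3.3). There is a continuously differentiable $F$, with $F(0)=0$ and $F'(0)=J$, for which the conclusion of Theorem 2.3 fails with $\eta=0$ when (2.4) is replaced by (3.1).*

*Proof.* For each integer $i\ge2$, construct a finite run $x_0,\dots,x_N$ as above, with $\eta=\varepsilon=1/i$. Since $|JB_N^{-1}|>2i$, we may choose its last point so that

$$|J(x_N-B_N^{-1}Jx_N)|\ge i\,|Jx_N|. \tag{3.7}$$

Set $\rho_N=0$. Scale the runs down so that, when all their points are listed in order, each has at most one quarter of the norm of its predecessor. The closed balls of radius $|x_k|/2$ about these points are disjoint and accumulate only at $0$. Let $\varphi$ be smooth and supported in the unit ball, with $\varphi(0)=1$, and put

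$$F(x)=Jx-\sum\varphi\bigl(2(x-x_k)/|x_k|\bigr)\rho_k,$$

the sum extending over the whole list. Along the list $|\rho_k|/|x_k|\to0$, so $F$ is continuously differentiable and $F'(0)=J$. In each run $F(x_k)=-B_ks_k$ for $k<N$, so the steps are now exact. The starting data tend to $(0,A_*)$ as $i\to\infty$. By (3.7), the exact step from $x_N$ magnifies the error by a factor that tends to infinity. ∎

In this proposition $\chi$ is accurate, but it is not the difference of values of the new $F$, and we do not claim that $F'$ is Hölder continuous.

Theorem 3.2 turns questions of safety into linear algebra. Here are some consequences.

COROLLARY 3.7. *In the setting of Theorem 3.2 the following hold.*

(a) *The maximal safe rules are exactly the rules $\Phi_w(s,d)=\{d':\|K_sd'\|_w\le\|K_sd\|_w\}$, with norms (2.2). In case (S), their intersection at a regular $s$ is the Dennis–Walker box. In case (SS) with a connected graph, there is a single largest safe rule.*

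(b) *For the PSB update, the coordinate box $\{d':|d_i'|\le|d_i|\text{ for all }i\}$ is not safe.*

(c) *Let $\tau>0$. The union of the box of Definition 3.1 and the ball $|d'|\le\tau|d|$ is safe for Broyden's update exactly when $\tau\le1$, and for the PSB update exactly when $\tau\le1/\sqrt2$. It is never safe if two of the sets $Z_i$ differ.*

*Proof.* (a) Each $\Phi_w$ is safe, and each safe rule lies in some $\Phi_w$. The set $\mathcal D$ of $\Phi_w$ contains $\pm(\mathbf 1_i/w_i-\mathbf 1_j/w_j)$, so $\Phi_w\subseteq\Phi_{w'}$ forces $w'$ to be a multiple of $w$. This proves maximality. In case (S), the inequality $\sum_iw_i(d_i'^2-d_i^2)/|P_is|^2\le0$ holds for all positive $w$ exactly when $|d_i'|\le|d_i|$ for all $i$. For a connected graph in case (SS), $m=1$.

(b) For PSB and $|u|=1$ one has $K_ud=du^T+ud^T-(u^Td)uu^T$, and so

$$\|K_ud\|^2=2|d|^2-(u^Td)^2. \tag{3.8}$$

The vectors $d=\mathbf 1_1+\mathbf 1_2$, $u=d/\sqrt2$ and $d'=\mathbf 1_1-\mathbf 1_2$ violate (3.2).

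(c) For Broyden's update, equal weights serve when $\tau\le1$, and $d'=\tau d$ violates (3.2) when $\tau>1$. For PSB, (3.8) shows that $\|K_ud\|/|d|$ ranges over $[1,\sqrt2]$. Finally, suppose that $l\in Z_h\setminus Z_i$, where we may take $h=l$ in case (SS). Let $s=\mathbf 1_l+\delta\mathbf 1$ with $\delta>0$, and let $d=\mathbf 1_h$, $d'=\tau\mathbf 1_i$. The matrix $\mathbf 1_h\mathbf 1_l^T/(1+\delta)\in\mathbf S$ maps $s$ to $d$, so $\|K_sd\|\le1$. On the other hand $\|K_sd'\|\ge\tau/|P_is|\ge\tau/(\delta\sqrt n)$. Letting $\delta\to0$ excludes all weights. ∎

*Remark.* The requirement of two free entries per row cannot simply be dropped. For diagonal matrices with $n\ge2$, allow $d'$ whenever the largest entry of $K_sd'$ is no greater in modulus than that of $K_sd$. The last assertion of Lemma 2.4 then holds in the maximum norm, so the proof of Theorem 2.3 shows that the rule is safe. It violates (3.2) at $s=d'=\mathbf 1$, $d=\mathbf 1_1$.

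## 4. Speed of convergence

We return to a general $\mathbf A$ and $\|\cdot\|$. Consider an infinite iteration as in Theorem 2.3, and let $g_k,z_k,z_k'$ be the matrices of Lemma 2.4 at step $k$. Both corollaries below come from one estimate.

THEOREM 4.1. *Under the hypotheses of Theorem 2.3, the number $D=\|E_0\|_w+2\sum_k\|g_k\|_w$ is finite, and*

$$\sum_{k=0}^\infty\bigl(\|z_k\|_w^2-\|z_k'\|_w^2\bigr)\le D^2. \tag{4.1}$$

*Proof.* Accuracy gives $\|g_k\|_w=O(r^{kp})$. Put

$$D_k=\|E_k\|_w+2\sum_{l\ge k}\|g_l\|_w,\qquad t_k=\|g_k\|_w+2\sum_{l>k}\|g_l\|_w,$$

and let $b_k=\|E_k-g_k\|_w$, $c_k=\|E_{k+1}-g_k\|_w$. Then $D_k\ge b_k+t_k$, $D_{k+1}\le c_k+t_k$, and $b_k\ge c_k$. Hence $D_k^2-D_{k+1}^2\ge b_k^2-c_k^2$. Now use (2.5) and sum over $k$. ∎

COROLLARY 4.2. *Assume also the Hölder hypothesis, and let $\|z_k'\|_w\le\tau\|z_k\|_w$ for all $k$, where $0\le\tau<1$. Then, for some constant $c$,*

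$$\limsup_{k\to\infty}\frac{|e_{k+1}|_*}{|e_k|_*}\le r_*,\qquad|e_k|_*\le\Bigl(r_*+\frac c{\sqrt k}\Bigr)^k|e_0|_*\quad(k\ge1).$$

*Proof.* By (4.1), $\sum\|z_k\|_w^2\le D^2/(1-\tau^2)$. Splitting the residual as in the proof of Theorem 2.3, we obtain

$$e_{k+1}=(I-B_*^{-1}J)e_k+B_*^{-1}\rho_k'-B_*^{-1}(B_k-B_*)s_k+O(|e_k|^{1+p}).$$

Here $B_k-B_*=E_k+O(r^{kp})$, $E_ks_k=(z_k+g_k)s_k$, and $|s_k|=O(|e_k|)$. Thus $|e_{k+1}|_*\le(r_*+\xi_k)|e_k|_*$, where $0\le\xi_k=O(\|z_k\|_w+r^{kp})$. The sum $c^2=\sum\xi_k^2$ is finite, which gives the first assertion. The inequality of the arithmetic and geometric means, together with $\sum_{l<k}\xi_l\le c\sqrt k$, gives the second. ∎

The last step is the usual way of obtaining explicit superlinear rates. For exact steps and secant conditions, Lin, Ye and Zhang (2021) proved a bound of the form $(c/\sqrt k)^k$ for Broyden's method.

In practice one may know only a set that contains an accurate secant condition. Dennis and Walker (1985, Cor. 2.6) enclose this set in a box. The ellipsoid makes that enlargement unnecessary when the set is convex.

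COROLLARY 4.3. *At each step let $Y_k$ be a compact convex set containing some $y_k^\chi\in\chi(x_k,x_{k+1})$, and let $y_k$ minimize $\|K_{s_k}(y-A_ks_k)\|_w$ over $y\in Y_k$. Then (2.4) holds. Under the remaining hypotheses of Theorem 2.3, its conclusions follow, and $\sum_k\|A_{k+1}-A_k\|_w^2\le D^2$.*

*Proof.* The matrix $z_k'$ is the projection of $z_k$ onto the convex set $K_{s_k}(Y_k-y_k^\chi)$, which contains $0$. Therefore $\langle z_k-z_k',z_k'\rangle_w\ge0$, and

$$\|z_k\|_w^2-\|z_k'\|_w^2\ge\|z_k-z_k'\|_w^2=\|A_{k+1}-A_k\|_w^2 .$$

Apply Theorems 2.3 and 4.1. ∎

## 5. An application

Assume the Hölder hypothesis, with $C\equiv0$ and $F'(x)\in\mathbf A$ for all $x\in\Omega$. Suppose that only values $\tilde F_k$ with

$$|\tilde F_k-F(x_k)|\le\varepsilon_F|F(x_k)|$$

are available, and use them in both the step and the update:

$$\begin{gathered}
A_ks_k=-\tilde F_k,\qquad\tilde y_k=\tilde F_{k+1}-\tilde F_k,\qquad\beta_k=\frac{\varepsilon_F}{1-\varepsilon_F}\bigl(|\tilde F_k|+|\tilde F_{k+1}|\bigr),\\
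A_{k+1}=\operatorname{argmin}\{\|A-A_k\|:\ A\in\mathbf A,\ |As_k-\tilde y_k|\le\beta_k\}.
\end{gathered}\tag{5.1}$$

For full matrices and the Frobenius norm, this is the update of Barrera and Dennis (1979) as described by Dennis and Walker (1985), who point out that it can leave their box. The same device is known in adaptive control as projection with a dead zone (Goodwin and Sin (1984)).

PROPOSITION 5.1. *Under these assumptions there is a neighborhood of $(x_*,J)$ in $\mathbf R^n\times\mathbf A$, the same for all $\varepsilon_F\in[0,\frac14]$, from which (5.1) is well defined and satisfies $|Je_{k+1}|\le\frac12|Je_k|$. Unless it terminates at $x_*$,*

$$\limsup_{k\to\infty}|e_k|^{1/k}\le\limsup_{k\to\infty}\frac{|\tilde F_{k+1}|}{|\tilde F_k|}\le\frac{\varepsilon_F}{1-2\varepsilon_F}. \tag{5.2}$$

*Proof.* Here $A_*=B_*=J$. We have $F(x_+)-F(x)=Gs$, where $G=\int_0^1F'(x+ts)\,dt\in\mathbf A$. Since $K_s(Gs-Js)=\Pi_s(G-J)$, the rule $\chi(x,x_+)=\{F(x_+)-F(x)\}$ is accurate. Its value $y_k^\chi$ lies in

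$$Y_k=\{As_k:\ A\in\mathbf A,\ |As_k-\tilde y_k|\le\beta_k\},$$

because $|F(x_k)|\le|\tilde F_k|/(1-\varepsilon_F)$. The update in (5.1) is that of Corollary 4.3 for this set, with $\|\cdot\|_w=\|\cdot\|$. Apply the corollary with $|e|_*=|Je|$, $\eta=\frac14$ and $r=\frac12$. It gives the first assertion, and also $A_{k+1}-A_k\to0$.

Since $\tilde F_{k+1}=\tilde y_k-A_ks_k$ and $|s_k|=O(|\tilde F_k|)$,

$$|\tilde F_{k+1}|\le\beta_k+|A_{k+1}-A_k|\,|s_k|=\beta_k+o(|\tilde F_k|).$$

This rearranges to $(1-2\varepsilon_F)|\tilde F_{k+1}|\le(\varepsilon_F+o(1))|\tilde F_k|$. The first inequality in (5.2) follows from $|e_k|=O(|\tilde F_k|)$. ∎

For a direct comparison, take the setting of Dennis and Walker (1985, § 4), in which the step uses the exact $F(x_k)$ and $\beta_k=\varepsilon_F(|F(x_k)|+|F(x_{k+1})|)$. Then $F(x_{k+1})=y_k^\chi-A_ks_k$, and the same proof gives $|F(x_{k+1})|\le2\beta_k+o(|F(x_k)|)$. The asymptotic q-factor is therefore at most $2\varepsilon_F/(1-2\varepsilon_F)$ in the norm $|Je|$, and at most $2\varepsilon_F\operatorname{cond}(J)/(1-2\varepsilon_F)$ in the Euclidean norm. Their Euclidean bound for the box is $\mu/(1-\mu)$, where $\mu=(1+\sqrt n)\,\varepsilon_F\operatorname{cond}(J)$ must be less than one.

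## Appendix

We prove the result used in Lemma 3.3. The setting is that of § 3. Fix a block $j$, and regard $\Pi_v$ and $R(v)=I-2\Pi_v$ as operators on $\mathbf S_j$. For a Euclidean space $U$, let $\mathfrak{so}(U)$ be the Lie algebra of skew operators on $U$, and let $f\wedge h$ be the operator $f\langle h,\cdot\rangle-h\langle f,\cdot\rangle$. The first part of the proof adapts the maximal-rank argument of geometric control theory; compare Sussmann (1973).

THEOREM A.1. *There is an integer $l=l_j$ such that $\Psi(v_1,\dots,v_l)=R(v_1)\cdots R(v_l)$, as a map from $\mathcal R^l$ to $O(\mathbf S_j)$, is a submersion on a dense subset of $\mathcal R^l$.*

*Proof.* For a finite list $\omega$ of regular vectors, let $\Psi(\omega)$ be the corresponding product. Let $\mathfrak t(\omega)\subseteq\mathfrak{so}(\mathbf S_j)$ be the space of all $\dot\Psi\Psi^{-1}$ obtained by varying the entries of $\omega$. For concatenated lists,

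$$\mathfrak t(\omega\omega')=\mathfrak t(\omega)+\Psi(\omega)\,\mathfrak t(\omega')\,\Psi(\omega)^{-1}. \tag{A.1}$$

Choose $\omega$ so that $\mathfrak g=\mathfrak t(\omega)$ has the greatest possible dimension. After appending the reversed list, we may assume that $\Psi(\omega)=I$. By (A.1) and maximality, $\mathfrak t(\omega')\subseteq\mathfrak g$ for every $\omega'$. Hence also

$$\Psi(\omega')\,\mathfrak g\,\Psi(\omega')^{-1}\subseteq\mathfrak t(\omega'\omega)\subseteq\mathfrak g.$$

Differentiation at $\omega'=\omega$ shows that $\mathfrak g$ is a Lie algebra. Lists of length one show that, along any smooth curve in $\mathcal R$,

$$\tfrac12\dot RR^{-1}=[\dot\Pi,\Pi]\in\mathfrak g. \tag{A.2}$$

If $\Pi$ or $I-\Pi$ is the projection onto a unit vector $f$, this commutator equals $\dot f\wedge f$.

It suffices to prove that $\mathfrak g=\mathfrak{so}(\mathbf S_j)$. For then $\Psi$ is a submersion at $\omega$, and since it is analytic on the connected set $\mathcal R^l$, it is a submersion on a dense subset.

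In case (S), identify $\mathbf S_j$ with the range of $P_j$. Then $\Pi_v$ projects onto $f=P_jv/|P_jv|$. These vectors are dense in the unit sphere, and $\dot f$ can be any tangent vector. The operators $\dot f\wedge f$ therefore span $\mathfrak{so}(\mathbf S_j)$.

In case (SS), fix an edge $\{a,b\}$ of the block, and decompose $\mathbf S_j$ orthogonally into the following spaces:

- the three-dimensional space $U$ of matrices supported on $\{a,b\}\times\{a,b\}$;
- for each $i\notin\{a,b\}$ adjacent to $a$ or $b$, the space $U_i$ of matrices supported on $(i,a)$, $(i,b)$ and their transposes, which has dimension one or two;
- the space $U'$ of matrices that vanish in rows and columns $a$ and $b$.

For $0<\theta<\pi/2$, let $v_a=\cos\theta$ and $v_b=\sin\theta$, and let every other entry of $v$ equal $\delta$. If $\delta\ne0$, then $v$ is regular, and the range of $\Pi_v$ is spanned by the matrices $M_i=P_{\mathbf S}(\mathbf 1_iv^T)$, $i\in I_j$. Divide $M_i$ by $\delta$ whenever $Z_i$ contains neither $a$ nor $b$.

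The resulting matrices are smooth in $(\theta,\delta)$, also at $\delta=0$. There $M_a$ and $M_b$ are independent members of $U$, and each $U_i$ contains the nonzero matrix $M_i$. The remaining matrices lie in $U'$ and do not depend on $\theta$; they are independent because each has its own single nonzero diagonal entry. The whole family is thus independent at $\delta=0$, and $\Pi$ extends smoothly to $\delta=0$. Since $\mathfrak g$ is closed, (A.2) gives

$$X(\theta)=[\partial_\theta\Pi,\Pi]\big|_{\delta=0}\in\mathfrak g .$$

The operator $X(\theta)$ preserves $U$ and each $U_i$, and vanishes on $U'$. Skew operators on a space of dimension at most two commute. Hence $[X(\theta),X(\theta')]$ vanishes on $U^\perp$.

On $U$, the operator $I-\Pi$ projects onto $f=hh^T$, where $h=-\sin\theta\,\mathbf 1_a+\cos\theta\,\mathbf 1_b$. In suitable orthonormal coordinates on $U$,

$$f=\tfrac1{\sqrt2}(1,\cos2\theta,\sin2\theta),\qquad f\times\partial_\theta f=(1,-\cos2\theta,-\sin2\theta).$$

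The latter vectors span $\mathbf R^3$, so the restrictions $X(\theta)|_U=\partial_\theta f\wedge f$ span $\mathfrak{so}(U)$. This three-dimensional algebra is spanned by its commutators. It follows that $\mathfrak g$ contains $\mathfrak{so}(U)$, extended by zero on $U^\perp$.

The space $\mathbf S_j$ has an orthonormal basis with one element for each vertex and one for each edge of the block. We have shown that $f\wedge f'\in\mathfrak g$ whenever the basis elements $f,f'$ belong to a triple formed by an edge and its two ends. For distinct basis elements, $[f\wedge f',f'\wedge f'']=f\wedge f''$. Since the block is connected, $\mathfrak g$ contains $f\wedge f'$ for every pair of basis elements, and so $\mathfrak g=\mathfrak{so}(\mathbf S_j)$. ∎
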